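\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\p}{\operatorname{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\wh}{\widehat}

\title{\bf Extremal Dependence-Based Specification Tests:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Hog21} derives the null distributions of two Portmanteau statistics for serial extremal dependence in the residuals of location--scale models. We give a short proof of both limits at once. It traps the residual exceedances between those of two exactly i.i.d.\ samples, obtained by rotating the innovations on a circle. The theorems are false as printed: for every admissible number of extremes, we exhibit a correctly specified model that meets all the assumptions and in which both statistics diverge. We therefore add one rate condition. It holds automatically for APARCH and ARMA--GARCH models, so that for these models we obtain the original statements with no loss.
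\end{abstract}

\section{Motivation}

A location--scale model explains the serial dependence of a time series through its conditional mean and variance. If the model is right, its standardized residuals should look independent. Classical diagnostics check this with autocorrelations of the squared residuals \citep{LM94}. For risk forecasting, it matters particularly whether the \emph{large} residuals cluster, which is what the extremogram of \citet{DM09} measures. \citet{Hog21} builds two tests on this idea. His main results, Theorems~1 and~2 of that paper, state that their limits are free of nuisance parameters, whichever $\sqrt n$-consistent estimator is used.\footnote{All references to \citet{Hog21} are to the arXiv text of August 2021. We have not examined any later version.}

The aim of this paper is to prove these results more simply. The only earlier argument we know is the original one. It runs through eight propositions and seven lemmas, including a two-parameter tightness calculation and several grid approximations. Ours needs two propositions, treats both statistics together, and uses no result of \citet{Hog21}.

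We do not prove the theorems in their printed generality, because in that generality they are false. The original assumptions make the residuals converge to the innovations, but at no particular speed, and Theorem~\ref{thm:counter} shows that this is not enough. We add a rate condition and show that it is automatic in the model classes covered by \citet{Hog21}, for the whole original range of the number of extremes. The statistics and critical values stay as they are.

The idea of the proof is as follows. After a probability transform, the large innovations are uniformly distributed on an interval. Each residual differs from its innovation by at most an amount that is known one period ahead. We bend the interval into a circle and rotate each innovation by this amount, once in each direction. This gives two samples that are again exactly i.i.d.\ and that enclose the residuals, apart from a few points that wrap around. The residual process thus lies between two processes with the same limit law, and so it has that limit too.

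Several ingredients come from earlier work. From \citet{Hog21} we keep the bracketing of residual indicators, the removal of an initial stretch of the sample, and the use of finite-range dependence. Brackets that depend on the past are standard for residual empirical processes; see \citet{KL06} and \citet{CL08}. We measure the residual error as \citet{GSU21} do. The invariance of the uniform law under rotation is classical, and the passage from a fixed conditional law to an i.i.d.\ sequence is that of \citet{Ros52}. We know of no earlier use of the rotation to bracket residuals.

Section~\ref{sec:main} states the assumptions and results, Section~\ref{sec:counter} presents the counterexample, and Section~\ref{sec:concl} concludes. The short proof is in Appendix~\ref{app:main}. Appendix~\ref{app:models} verifies the rate condition and Appendix~\ref{app:counter} analyzes the counterexample.

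\section{Main Results}\label{sec:main}

\subsection{Location--Scale Model}

Let $\mathcal F_t$ be the $\sigma$-field generated by the observations and any exogenous variables up to time $t$. The null hypothesis $H_0$ is that
\begin{equation}\label{eq:model}
Y_t=\mu_t(\theta^\circ)+\sigma_t(\theta^\circ)\varepsilon_t
\end{equation}
for some $\theta^\circ$ in a finite-dimensional parameter set $\Theta$. Here $\mu_t(\theta^\circ)$ and $\sigma_t(\theta^\circ)>0$ are $\mathcal F_{t-1}$-measurable. The $\varepsilon_t$ are i.i.d.\ with mean zero and variance one, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. With feasible versions $\wh\mu_t(\theta)$ and $\wh\sigma_t(\theta)$ of the conditional moments, put $\wh\varepsilon_t(\theta)=[Y_t-\wh\mu_t(\theta)]/\wh\sigma_t(\theta)$. The residuals are $\wh\varepsilon_t=\wh\varepsilon_t(\wh\theta)$ for an estimator $\wh\theta$ based on a sample of size $n$.

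Assumptions~\ref{a:tail}--\ref{a:k} are those of \citet{Hog21}. Limits are taken as $n\to\infty$, and w.p.a.~1 means with probability approaching one.

\begin{assumption}\label{a:tail}
The distribution function $F$ of $|\varepsilon_t|$ has infinite upper endpoint and a derivative $f$ on some half-line $[C_F,\infty)$, and $uf(u)/[1-F(u)]\to\alpha\in(0,\infty)$ as $u\to\infty$.
\end{assumption}

\begin{assumption}\label{a:est}
$\sqrt n\,|\wh\theta-\theta^\circ|=O_{\p}(1)$.
\end{assumption}

\begin{assumption}\label{a:approx}
For each $\eta>0$ there are random variables $m_t=m_{n,t}(\eta)\ge0$ and $s_t=s_{n,t}(\eta)\ge0$ with the following property. Whenever $n\ge\ell_n\to\infty$, we have $\max_{\ell_n\le t\le n}(m_t+s_t)=o_{\p}(1)$ and, w.p.a.~1,
\[
\big|\,|\wh\varepsilon_t(\theta)|-|\varepsilon_t|\,\big|\le s_t|\varepsilon_t|+m_t
\qquad\text{for all }\ell_n\le t\le n\text{ and }|\theta-\theta^\circ|\le\eta/\sqrt n.
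\]
\end{assumption}

Define the relative errors
\[
R_t(\theta)=\min\bigg\{1,\ \frac{\big|\,|\wh\varepsilon_t(\theta)|-|\varepsilon_t|\,\big|}{1+|\varepsilon_t|}\bigg\},\qquad R_t=R_t(\wh\theta).
\]
The inequality in Assumption~\ref{a:approx} gives $R_t(\theta)\le m_t+s_t$. By Assumption~\ref{a:est}, it applies to $\wh\theta$ with probability close to one if $\eta$ is large. Hence
\begin{equation}\label{eq:max}
\max_{\ell_n\le t\le n}R_t=o_{\p}(1)\qquad\text{whenever }n\ge\ell_n\to\infty.
\end{equation}

\subsection{The Portmanteau-Type Statistics}

Order the absolute residuals as $|\wh\varepsilon|_{(1)}\ge\dots\ge|\wh\varepsilon|_{(n)}$. The estimator of the pre-asymptotic tail copula at lag $d$ is
\[
\wh\Lambda_n^{(d)}(x,y)=\frac1k\sum_{t=d+1}^n I\big\{|\wh\varepsilon_t|>|\wh\varepsilon|_{(\lfloor kx\rfloor+1)},\ |\wh\varepsilon_{t-d}|>|\wh\varepsilon|_{(\lfloor ky\rfloor+1)}\big\},
\]
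where the number of extremes $k=k(n)$ obeys

\begin{assumption}\label{a:k}
$k/n\to0$ and $k/\sqrt n\to\infty$.
\end{assumption}

For a fixed number of lags $D$, the two statistics compare this estimator with the value $(k/n)xy$ implied by independence:
\begin{align*}
\mathcal P_n^{(D)}(x,y)&=\frac n{xy}\sum_{d=1}^D\Big[\wh\Lambda_n^{(d)}(x,y)-\frac kn xy\Big]^2,\\
\mathcal F_n^{(D)}&=n\sum_{d=1}^D\int_\iota^{1-\iota}\Big[\wh\Lambda_n^{(d)}(2-2z,2z)-\frac kn(2-2z)2z\Big]^2\D z.
\end{align*}

\subsection{Limit Theory}

For independent data, the count $k\wh\Lambda_n^{(d)}$ has a mean of order $k^2/n$ and fluctuations of order $k/\sqrt n$. Systematic relative errors must therefore be small compared with $\sqrt n/k$, which \eqref{eq:max} does not guarantee. We add

\begin{assumption}\label{a:rate}
There are constants $0\le\delta_n=o(\sqrt n/k)$ and $\mathcal F_{t-1}$-measurable variables $e_t=e_{n,t}\ge0$ with $\sum_{t=1}^ne_t=o_{\p}(\sqrt n)$ such that, w.p.a.~1,
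\[
R_t\le\delta_n+e_t\qquad\text{for all }t=1,\dots,n.
\]
\end{assumption}

The $e_t$ leave room for initialization effects and for occasional large errors. Our main results, proved together in Appendix~\ref{app:main}, are the following.

\begin{thm}\label{thm:P}
Under $H_0$ and Assumptions~\ref{a:tail}--\ref{a:rate}, $\mathcal P_n^{(D)}(x,y)\dto\chi_D^2$ for all $x,y>0$.
\end{thm}

\begin{thm}\label{thm:F}
Under $H_0$ and Assumptions~\ref{a:tail}--\ref{a:rate}, for every $\iota\in[0,1/2)$,
\[
\mathcal F_n^{(D)}\dto4\sum_{d=1}^D\int_\iota^{1-\iota}B_d^2(z)\D z,
\]
where $B_1,\dots,B_D$ are independent Brownian bridges.
\end{thm}

Unlike the original statement, Theorem~\ref{thm:F} permits $\iota=0$. The next result, proved in Appendix~\ref{app:models}, shows when Assumption~\ref{a:rate} costs nothing.

\begin{thm}\label{thm:auto}
Suppose $H_0$ and Assumptions~\ref{a:est}--\ref{a:k} hold.
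\begin{enumerate}
\item[(i)] Let there be $\rho\in(0,1)$ and a uniformly integrable sequence of $\mathcal F_{t-1}$-measurable variables $\Pi_t\ge0$ such that, for all $\theta\in\Theta$ in a fixed neighborhood of $\theta^\circ$,
\begin{equation}\label{eq:lip}
R_t(\theta)\le\big(|\theta-\theta^\circ|+\rho^t\big)\Pi_t,\qquad t\ge1.
\end{equation}
Then Assumption~\ref{a:rate} holds.
\item[(ii)] The APARCH and ARMA--GARCH models of Appendix~\ref{app:models} satisfy the condition in (i).
\item[(iii)] For every model and estimator there is a sequence $\lambda_n\to\infty$ such that Assumption~\ref{a:rate} holds whenever $k\le\lambda_n\sqrt n$.
\end{enumerate}
\end{thm}

Thus Assumptions~\ref{a:tail}--\ref{a:k} alone give both limits for APARCH and ARMA--GARCH models with any admissible $k$. They also give them for arbitrary models if $k/\sqrt n$ diverges slowly enough.

\section{A Counterexample}\label{sec:counter}

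Let the $\varepsilon_t$ be symmetric with $\p\{|\varepsilon_t|>u\}=u^{-4}/4$ for $u\ge2^{-1/2}$, so that their variance is one. Let $h:[0,1]\to[0,1]$ be continuous with $h(0)=0$. On $\Theta=[0,1]$, consider
\begin{equation}\label{eq:counter}
\mu_t(\theta)=0,\qquad\sigma_t(\theta)=\big[1+h(\theta)I\{|Y_{t-1}|>1\}\big]^{-1/4},\qquad\theta^\circ=0,\qquad\wh\theta=n^{-1/2}.
\end{equation}
We treat $Y_0$ as observed, so that $\wh\sigma_t(\theta)=\sigma_t(\theta)$.

\begin{thm}\label{thm:counter}
Model \eqref{eq:counter} satisfies $H_0$ and Assumptions~\ref{a:tail}--\ref{a:approx}, and $\max_{t\le n}R_t\le c_n:=h(n^{-1/2})$. If Assumption~\ref{a:k} holds and $c_nk/\sqrt n\to\infty$, then $\mathcal P_n^{(D)}(x,y)\to\infty$ and $\mathcal F_n^{(D)}\to\infty$ in probability, for all $x,y>0$ and $\iota\in[0,1/2)$.
\end{thm}

The proof is in Appendix~\ref{app:counter}. For example, $h(\theta)=\sqrt\theta$ makes both tests reject a true null w.p.a.~1 under the rule $k=\lfloor0.11\,n^{0.99}\rfloor$ of \citet{Hog21}. More generally, take any admissible $k$ and any $\lambda_n\to\infty$ with $\lambda_n=o(k/\sqrt n)$. Linear interpolation gives an $h$ with $c_n=\lambda_n\sqrt n/k$ for large $n$. So no restriction on $k$ alone repairs the original theorems, and the order $\sqrt n/k$ in Assumption~\ref{a:rate} cannot be enlarged by any diverging factor.

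\begin{rem}
The non-random $\wh\theta$ is only a convenience. Take any estimator that is $\sqrt n$-consistent at every parameter value, and reset it to $n^{-1/2}$ whenever it falls below $n^{-1/4}$. It remains $\sqrt n$-consistent everywhere, and at $\theta^\circ=0$ it equals $n^{-1/2}$ w.p.a.~1.
\end{rem}

\begin{rem}
The gap in \citet{Hog21} can be seen in the proof of his Lemma~3. There, a fourth-moment inequality that requires centered summands is applied to non-negative indicators $I_{2t}$. In his notation, $(\sqrt n/k)\sum_tI_{2t}$ has a mean of order $\nu k/\sqrt n$, which diverges for each fixed $\nu>0$.
\end{rem}

\section{Conclusion}\label{sec:concl}

Rotating the innovations reduces the limit theory for both tests to a central limit theorem for i.i.d.\ data. The reduction needs a rate for the residual error, and some such rate is indispensable. APARCH and ARMA--GARCH models supply it, so the tests are valid for these models as proposed. For other models, \eqref{eq:lip} is a simple condition to check alongside Assumption~\ref{a:approx}.

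\appendix
\numberwithin{equation}{section}

\section{Proof of Theorems~\ref{thm:P} and \ref{thm:F}}\label{app:main}

Throughout, $n$ is large. Write
\[
U_t=|\varepsilon_t|,\qquad\wh U_t=|\wh\varepsilon_t|,\qquad\overline F=1-F,\qquad p=k/n,\qquad r=k/\sqrt n,
\]
so that $p\to0$, $r\to\infty$ and $r=p\sqrt n$. With $\wh I_t(x)=I\{\wh U_t>\wh U_{(\lfloor kx\rfloor+1)}\}$, both statistics are functionals of
\[
\wh Z_d(x,y)=\sqrt n\big[\wh\Lambda_n^{(d)}(x,y)-pxy\big]=\frac1r\Big[\sum_{t=d+1}^n\wh I_t(x)\wh I_{t-d}(y)-r^2xy\Big].
\]
Fix $K\ge2$ and a finite measure $\nu$ on $[0,K]^2$. We view $\wh Z=(\wh Z_1,\dots,\wh Z_D)$ as an element of the separable Hilbert space $H=L^2(\nu)^D$. Let $W=(W_1,\dots,W_D)$ consist of independent Brownian sheets, that is, centered Gaussian processes with covariance $(x\wedge x')(y\wedge y')$. Put $L=K+3$, and let $\Gamma_n$ be the law with density $p$ on $[0,L)$ and the remaining mass at $L$.

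We need two propositions, which are proved in Subsection~\ref{app:props}. The first is the coupling.

\begin{prop}\label{prop:couple}
There are constants $0\le\gamma=o(1/r)$, two samples $(V_t^-)_{t\le n}$ and $(V_t^+)_{t\le n}$, each i.i.d.\ with law $\Gamma_n$, and a random index set $\mathcal T$ of size $|\mathcal T|=o_{\p}(r)$ such that, w.p.a.~1,
\[
I\{V_t^-\le x-\gamma\}\le\wh I_t(x)\le I\{V_t^+\le x+\gamma\}\qquad\text{for all }t\notin\mathcal T\text{ and }x\in[0,K].
\]
\end{prop}

The second concerns i.i.d.\ data only.

\begin{prop}\label{prop:clt}
Let $V_1,\dots,V_n$ be i.i.d.\ with law $\Gamma_n$, and let $\gamma\to0$ be constants of either sign. Put
\[
\xi_{t,d}(x,y)=I\{V_t\le x+\gamma,\ V_{t-d}\le y+\gamma\},\qquad Z_d=\frac1r\sum_{t=d+1}^n(\xi_{t,d}-\E\xi_{t,d}).
\]
Then $Z=(Z_1,\dots,Z_D)\dto W$ in $H$.
\end{prop}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:P} and \ref{thm:F}}]
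Let $Z^\pm$ be the process of Proposition~\ref{prop:clt} built from $(V_t^\pm)$ and the shift $\pm\gamma$ of Proposition~\ref{prop:couple}. At lag $d$, each index in $\mathcal T$ belongs to at most two pairs $(t,t-d)$. Moreover, $\sum_t\E\xi_{t,d}=r^2xy+O(r^2\gamma+p^2)=r^2xy+o(r)$ uniformly on $[0,K]^2$. Hence, w.p.a.~1,
\begin{equation}\label{eq:squeeze}
Z_d^--\zeta_n\le\wh Z_d\le Z_d^++\zeta_n\quad\text{on }[0,K]^2,\qquad\zeta_n=2|\mathcal T|/r+o(1)=o_{\p}(1).
\end{equation}
Both $Z^-$ and $Z^+$ converge in law to $W$, so the pair is tight in $H\times H$. Let $(W^-,W^+)$ be a subsequential limit. By \eqref{eq:squeeze}, the positive part of $Z^--Z^+$ has norm $o_{\p}(1)$, so $W_d^-\le W_d^+$ $\nu$-a.e., almost surely. Since $W^-$ and $W^+$ both have the law of $W$, we also have $\E\int(W_d^+-W_d^-)\D\nu=0$. Thus $W^-=W^+$.

It follows that $\|Z^+-Z^-\|=o_{\p}(1)$, and then \eqref{eq:squeeze} gives $\|\wh Z-Z^-\|=o_{\p}(1)$. Therefore
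\[
\sum_{d=1}^D\int\wh Z_d^2\D\nu\dto\sum_{d=1}^D\int W_d^2\D\nu.
\]
For Theorem~\ref{thm:P}, take $K\ge x\vee y$ and let $\nu$ put mass $1/(xy)$ at $(x,y)$. For Theorem~\ref{thm:F}, let $\nu$ be the image of Lebesgue measure on $[\iota,1-\iota]$ under $z\mapsto(2-2z,2z)$. The process $W_d(2-2z,2z)$ has covariance $4z(1-z')$ for $z\le z'$, so it is twice a Brownian bridge.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:couple} and \ref{prop:clt}}\label{app:props}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:couple}}]
\emph{Step 1: the uniform scale.} Put
\[
g(u)=\min\{\overline F(u)/p,\ L\},\qquad V_t=g(U_t),\qquad\wh V_t=g(\wh U_t).
\]
As $F$ is continuous in the tail, $V_t$ has law $\Gamma_n$. It is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

Let $b$ solve $\overline F(b)=Lp$, so that $b\to\infty$. The function $g$ is continuous, and it is constant on $[0,b]$. For $u>b$, Assumption~\ref{a:tail} gives
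\[
(1+u)|g'(u)|\le2uf(u)/p\le4\alpha\overline F(u)/p\le4\alpha L.
\]
If $R_t\le1/2$, then $1+u\ge(1+U_t)/2$ for all $u$ between $U_t$ and $\wh U_t$, and the mean value theorem yields $|\wh V_t-V_t|\le8\alpha LR_t$. Otherwise $|\wh V_t-V_t|\le L\le2LR_t$. In both cases $|\wh V_t-V_t|\le C_0R_t$ with $C_0=(8\alpha+2)L$.

Choose constants $\epsilon_n\to0$ with $\sum_{t\le n}e_t\le\epsilon_n\sqrt n$ w.p.a.~1, and set
\[
\delta=C_0\delta_n,\qquad a_t=\min\{C_0e_t,1\}\,I\{e_1+\dots+e_t\le\epsilon_n\sqrt n\},\qquad\ell=\lceil\sqrt r\,\rceil.
\]
Then $a_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable, and $\sum_ta_t\le C_0\epsilon_n\sqrt n$ surely. By \eqref{eq:max}, $\max_{t\ge\ell}C_0R_t\le1$ w.p.a.~1. Together with Assumption~\ref{a:rate}, this shows that, w.p.a.~1,
\begin{equation}\label{eq:close}
|\wh V_t-V_t|\le\delta+a_t,\qquad t=\ell,\dots,n.
\end{equation}

\emph{Step 2: the rotation.} Define
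\[
V_t^\pm=\begin{cases}(V_t\mp a_t)\bmod L&\text{if }V_t<L,\\ L&\text{if }V_t=L.\end{cases}
\]
Given $\mathcal F_{t-1}$, this is a fixed rotation of the circle $[0,L)$, which preserves $\Gamma_n$. So $V_t^\pm$ is $\mathcal F_t$-measurable and has conditional law $\Gamma_n$ given $\mathcal F_{t-1}$. Each of the two samples is therefore i.i.d.

Let $\mathcal T$ consist of all $t<\ell$ and all $t$ with $V_t\in[0,a_t)\cup[L-a_t,L)$. Conditioning on $\mathcal F_{t-1}$ gives
\[
\E|\mathcal T|\le\ell+2p\,\E\sum_ta_t\le\ell+2C_0\epsilon_nr=o(r).
\]
On the event \eqref{eq:close}, for all $t\notin\mathcal T$ and $x\le K+1$,
\begin{equation}\label{eq:bracket}
I\{V_t^-\le x-\delta\}\le I\{\wh V_t\le x\}\le I\{V_t^+\le x+\delta\}.
\end{equation}
Indeed, if $V_t<L$, nothing wraps around and $V_t^\pm=V_t\mp a_t$. If $V_t=L$, all three indicators vanish, because $a_t+\delta<2$.

\emph{Step 3: the ranks.} Let $G^\pm(x)=\#\{t:V_t^\pm\le x\}$ and $\wh G(x)=\#\{t:\wh V_t\le x\}$. As a process in $x\in[0,K+2]$,
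\[
\frac{G^\pm(x)-kx}{1-px}=n-\sum_{t=1}^n\frac{I\{V_t^\pm>x\}}{1-px}
\]
is a centered martingale with variance $kx/(1-px)$. Doob's inequality gives $\sup_{x\in[0,K+2]}|G^\pm(x)-kx|=O_{\p}(\sqrt k)$. Summing \eqref{eq:bracket} over $t$, we get
\[
\sup_{x\in[0,K+1]}|\wh G(x)-kx|\le k\delta+|\mathcal T|+O_{\p}(\sqrt k)=o_{\p}(\sqrt n).
\]
Since $\sqrt n=k/r$, there are constants $0\le\gamma'=o(1/r)$ such that this supremum is at most $k\gamma'$ w.p.a.~1. We work on that event.

Let $x\in[0,K]$ and $N_t=\#\{s:\wh U_s\ge\wh U_t\}$. With or without ties, $\wh I_t(x)=1$ exactly when $N_t\le kx$. Because $g$ is non-increasing,
\begin{align*}
\wh V_t\le x-\gamma'\quad&\Longrightarrow\quad N_t\le\wh G(x-\gamma')\le kx,\\
\wh V_t>x+\gamma'\quad&\Longrightarrow\quad N_t\ge1+\wh G(x+\gamma')>kx.
\end{align*}
Thus $I\{\wh V_t\le x-\gamma'\}\le\wh I_t(x)\le I\{\wh V_t\le x+\gamma'\}$. Now \eqref{eq:bracket} gives the claim with $\gamma=\gamma'+\delta$.
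\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:clt}}]
Consider the covariance of $\xi_{t,d}(x,y)$ and $\xi_{t',d'}(x',y')$. It is zero if $\{t,t-d\}$ and $\{t',t'-d'\}$ are disjoint. It is $O(p^3)$ if they share one index, which happens for $O(n)$ pairs $(t,t')$. If they coincide, then $(t,d)=(t',d')$ and the covariance is $p^2[(x\wedge x')(y\wedge y')+o(1)]$. Since $r^2=np^2$, we obtain, uniformly in the arguments,
\[
\Cov\big(Z_d(x,y),Z_{d'}(x',y')\big)\longrightarrow I\{d=d'\}(x\wedge x')(y\wedge y').
\]
In particular, $\E\|Z\|^2\to\E\|W\|^2$ and $\E\langle Z,v\rangle^2\to\E\langle W,v\rangle^2$ for each $v\in H$.

We use the following case of the central limit theorem for $m$-dependent arrays (\citealp{Ore58}; \citealp[Theorem~1.1]{Jan21}). If the rows of a centered array are $D$-dependent, the entries are bounded by constants tending to zero, and the variances of the row sums tend to $\sigma^2$, then the row sums converge in law to $N(0,\sigma^2)$. (For $\sigma=0$ this is Chebyshev's inequality.) Grouped by $t$, $\langle Z,v\rangle$ is such a row sum, with entries of size $O(1/r)$. Hence $\langle Z,v\rangle\dto\langle W,v\rangle$.

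By the Cram\'er--Wold device, the first $J$ coordinates of $Z$ in an orthonormal basis $(v_j)$ converge jointly to those of $W$. For the remaining coordinates, Parseval's identity gives
\[
\lim_{n\to\infty}\E\sum_{j>J}\langle Z,v_j\rangle^2=\E\|W\|^2-\sum_{j\le J}\E\langle W,v_j\rangle^2,
\]
which tends to zero as $J\to\infty$. The usual approximation argument \citep[Theorem~3.2]{Bil99} now gives $Z\dto W$.
\end{proof}

\section{APARCH and ARMA--GARCH Models}\label{app:models}

The APARCH model with known power $\tau>0$ is $Y_t=\sigma_t\varepsilon_t$, where
\[
\sigma_t^\tau=z_t(\theta^\circ)+\sum_{i=1}^{\bar q}\beta_i^\circ\sigma_{t-i}^\tau,\qquad z_t(\theta)=\omega+\sum_{i=1}^{\bar p}\big[\alpha_{+,i}(Y_{t-i})_+^\tau+\alpha_{-,i}(Y_{t-i})_-^\tau\big].
\]
As in \citet{Hog21}, all true coefficients are positive, $\sum_i\beta_i^\circ<1$, and the top Lyapunov exponent is negative. We use the last condition only through its known consequence that the solution is strictly stationary, with a finite absolute moment of some positive order \citep{HZ11}.

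The ARMA--GARCH model is
\[
Y_t-\sum_i\phi_i^\circ Y_{t-i}=X_t-\sum_i\vartheta_i^\circ X_{t-i},\qquad X_t=\sigma_t\varepsilon_t,\qquad\sigma_t^2=\omega^\circ+\sum_i\alpha_i^\circ X_{t-i}^2+\sum_i\beta_i^\circ\sigma_{t-i}^2,
\]
with finite sums over $i\ge1$. The ARMA part is causal and invertible, $\omega>0$ and $\alpha_i,\beta_i\ge0$ on $\Theta$, and $\sum_i\alpha_i^\circ+\sum_i\beta_i^\circ<1$. We take the stationary solution, which has $\E Y_t^2<\infty$.

In both models, the feasible quantities come from running the recursions at $\theta$ with all pre-sample values equal to zero. Below, $C$ is a generic constant, and $c_j(\theta)$ is the $j$th Taylor coefficient of $1/(1-\sum_i\beta_iw^i)$ at $w=0$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:auto}}]
\emph{(i)} Put $M_n=\sqrt{n/k}$ and $u_n=\sup_t\E[\Pi_tI\{\Pi_t>M_n\}]$, so that $u_n\to0$. The sequence $\eta_n=(u_n+1/M_n)^{-1/2}$ diverges, so $|\wh\theta-\theta^\circ|\le\eta_n/\sqrt n$ w.p.a.~1. By \eqref{eq:lip}, we then have $R_t\le\delta_n+e_t$ with
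\[
\delta_n=\frac{\eta_nM_n}{\sqrt n},\qquad e_t=\frac{\eta_n}{\sqrt n}\Pi_tI\{\Pi_t>M_n\}+\rho^t\Pi_t.
\]
As $\eta_n\le M_n^{1/2}$, we get $\delta_n=o(M_n^2/\sqrt n)=o(\sqrt n/k)$. Also, $\E\sum_te_t\le\sqrt{nu_n}+O(1)=o(\sqrt n)$.

\emph{(ii) APARCH.} We have $\sigma_t^\tau=\sum_{j\ge0}c_j(\theta^\circ)z_{t-j}(\theta^\circ)\ge\omega^\circ$, where $c_j(\theta^\circ)\le Cq^j$ for some $q\in(0,1)$. Choose $s\in(0,1]$ with $\E z_t^s(\theta^\circ)<\infty$. Following \citet{BHK03} and \citet{FZ04}, we use $\min\{1,u\}\le u^s$ to get
\[
w_{t,j}:=c_j(\theta^\circ)z_{t-j}(\theta^\circ)/\sigma_t^\tau\le Cq^{js}z_{t-j}^s(\theta^\circ).
\]
Fix $a_0>0$ with $e^{2a_0}q^s<1$. For $\theta$ near $\theta^\circ$, the number $a=\max_i|\log(\theta_i/\theta_i^\circ)|$ satisfies $a\le a_0$ and $a\le C|\theta-\theta^\circ|$.

The product $c_j(\theta)z_{t-j}(\theta)$ is a polynomial in $\theta$ of degree at most $j+1$ with non-negative coefficients. Its ratio to the value at $\theta^\circ$ therefore lies between $e^{-a(j+1)}$ and $e^{a(j+1)}$. The zero initial values affect only the terms with $j\ge t-\bar p$, and move them towards zero. Hence
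\begin{align*}
\Big|\frac{\wh\sigma_t^\tau(\theta)}{\sigma_t^\tau}-1\Big|&\le\sum_{j\ge0}\big[e^{a(j+1)}-1+e^{a(j+1)}I\{j\ge t-\bar p\}\big]w_{t,j}\\
&\le C\big(|\theta-\theta^\circ|+e^{-a_0t}\big)\sum_{j\ge0}(e^{2a_0}q^s)^jz_{t-j}^s(\theta^\circ).
\end{align*}
The last series is $\mathcal F_{t-1}$-measurable, stationary and integrable. Since $\min\{1,|u^{-1/\tau}-1|\}\le C|u-1|$ for $u>0$, the error $R_t(\theta)$ is at most a constant times the left-hand side. This proves \eqref{eq:lip}.

\emph{ARMA--GARCH.} Let $\pi_j(\theta)$ and $\psi_j(\theta)$ be the Taylor coefficients of $(1-\sum_i\phi_iw^i)/(1-\sum_i\vartheta_iw^i)$ and $\sum_i\alpha_iw^i/(1-\sum_i\beta_iw^i)$. Then $\pi_0=1$, and $\wh\varepsilon_t(\theta)=\wh X_t/\wh\sigma_t$ with
\[
\wh X_t=\sum_{j=0}^{t-1}\pi_j(\theta)Y_{t-j},\qquad\wh\sigma_t^2=\omega\sum_{j=0}^{t-1}c_j(\theta)+\sum_{j=1}^{t-1}\psi_j(\theta)\wh X_{t-j}^2.
\]
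The true $X_t$ and $\sigma_t^2$ are the corresponding infinite series at $\theta^\circ$. By Cauchy's estimates, there is $\rho\in(0,1)$ such that, near $\theta^\circ$, the functions $\pi_j,\psi_j,c_j$ and their gradients are bounded by $C\rho^{2j}$. Put
\[
\Delta_t=|\theta-\theta^\circ|+\rho^t,\qquad A_t=1+\sum_{j\ge1}\rho^j|Y_{t-j}|,\qquad S_t=\sum_{j\ge0}\rho^jA_{t-j}^2.
\]
Using $\rho^{2j}\le\rho^t\rho^j$ for $j\ge t$, a termwise comparison gives
\[
|\wh X_t-X_t|\le C\Delta_tA_t,\qquad|\wh X_t|+|X_t|\le CA_{t+1}.
\]
As $\rho A_t\le A_{t+1}$, it follows that $|\wh X_t^2-X_t^2|\le C\Delta_tA_{t+1}^2$. Using also $\rho^{2j}\Delta_{t-j}\le\rho^j\Delta_t$, a second termwise comparison gives $|\wh\sigma_t^2-\sigma_t^2|\le C\Delta_tS_t$. Finally, $\wh\sigma_t^2\ge\omega^\circ/2$ near $\theta^\circ$, so
\[
|\wh\varepsilon_t(\theta)-\varepsilon_t|\le|\varepsilon_t|\frac{|\sigma_t^2-\wh\sigma_t^2|}{\wh\sigma_t^2}+\frac{|\wh X_t-X_t|}{\wh\sigma_t}\le C\Delta_tS_t(1+|\varepsilon_t|).
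\]
Since $S_t$ is $\mathcal F_{t-1}$-measurable, stationary and integrable, \eqref{eq:lip} holds with $\Pi_t=CS_t$.

\emph{(iii)} By \eqref{eq:max}, there are constants $0<\delta_n\to0$, not depending on $k$, such that $\max_{t\ge n^{1/4}}R_t\le\delta_n$ w.p.a.~1. Take $e_t=I\{t<n^{1/4}\}$ and $\lambda_n=\delta_n^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
We keep the notation of Appendix~\ref{app:main} and write $c=c_n$. At $\theta^\circ=0$ we have $Y_t=\varepsilon_t$. With $J_t=I\{U_t>1\}$, which has mean $1/4$,
\[
|\wh\varepsilon_t(\theta)|=U_t\big[1+h(\theta)J_{t-1}\big]^{1/4}.
\]
Thus $R_t\le c$. Assumption~\ref{a:tail} holds with $\alpha=4$, and Assumption~\ref{a:est} is clear. Assumption~\ref{a:approx} holds with $m_t=0$ and $s_t=\sup\{h(\theta):\theta\le\eta/\sqrt n\}\to0$.

Put $Q_t=(1+c/4)\overline F(\wh U_t)/p$. For bounded $x$ and large $n$, the event $\{Q_t\le x\}$ forces $J_t=1$, and the Pareto form of $\overline F$ gives
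\[
\p\{Q_t\le x\mid\mathcal F_{t-1}\}=px\,\frac{1+cJ_{t-1}}{1+c/4}.
\]
Consequently, for bounded $x,y\ge0$,
\[
\p\{Q_t\le x\}=px,\qquad\p\{Q_t\le x,\ Q_{t-1}\le y\}=\kappa p^2xy,\qquad\kappa=\frac{1+c}{1+c/4}\ge1+\frac{3c}5.
\]
The indicators of these events are $2$-dependent in $t$, so the variance of their sum is at most five times its mean.

Fix $x,y>0$. The count $\#\{t:Q_t\le x-1/r\}$ has mean $kx-\sqrt n$ and variance $O(k)=o(n)$, so it is at most $kx$ w.p.a.~1. In that case, $Q_t\le x-1/r$ implies $\wh I_t(x)=1$. The same holds for $y$. Therefore, w.p.a.~1,
\[
\sum_{t=2}^n\wh I_t(x)\wh I_{t-1}(y)\ge\sum_{t=2}^nI\{Q_t\le x-1/r,\ Q_{t-1}\le y-1/r\}=\kappa r^2xy+O_{\p}(r).
\]
It follows that $\wh Z_1(x,y)\ge\tfrac35crxy-O_{\p}(1)$, which tends to infinity in probability because $cr\to\infty$. This settles the claim for $\mathcal P_n^{(D)}(x,y)\ge\wh Z_1^2(x,y)/(xy)$. Finally, for every $M>0$, bounded convergence gives
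\[
\mathcal F_n^{(D)}\ge\int_\iota^{1-\iota}\min\big\{\wh Z_1^2(2-2z,2z),\,M\big\}\D z\longrightarrow(1-2\iota)M
\]
in probability. Hence $\mathcal F_n^{(D)}\to\infty$ in probability as well.
\end{proof}

\end{document}
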